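\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title{T-systems: a proof of the differential Lanczos theorem\\ by counting degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
A T-system is an orthonormal sequence of functions whose differentiation matrix is tridiagonal and skew-Hermitian. In A.~Iserles \& M.~Webb, ``T-systems: a theory of orthonormal functions with a tridiagonal differentiation matrix'', arXiv:2603.11628 (2026), it is shown that the \emph{differential Lanczos algorithm} builds such a sequence from a single function, for any inner product that allows integration by parts.

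We give a simpler proof of this theorem in its full generality. We declare the output of the algorithm to be orthonormal, which defines a second inner product, and show that it equals the first. The two differ by a linear functional on polynomials, and the algorithm makes this functional vanish on one polynomial of each degree. There is no induction on orthogonality and no Gram--Schmidt process, and the given inner product is never evaluated on two distinct members of the sequence. The same argument covers indefinite Hermitian forms.
\end{abstract}

\section{Introduction}

\subsection{Spectral methods and T-systems}

When a time-dependent PDE is discretised in an orthonormal basis $\Phi=\{\varphi_n\}_{n\in\Z_+}$, the space derivative becomes a matrix $\mathcal D$, with entries $\mathcal D_{m,n}=\langle\varphi_n',\varphi_m\rangle$. Skew-Hermitian matrices give stable methods for many equations, and tridiagonal ones are cheap to apply. Both properties hold when
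\begin{equation}
  \label{eq:rec}
  \varphi_n'=-b_{n-1}\varphi_{n-1}+\ii c_n\varphi_n+b_n\varphi_{n+1},
  \qquad n\in\Z_+,
\end{equation}
with $b_n>0$, $c_n\in\R$ and $b_{-1}\varphi_{-1}=0$. An orthonormal sequence of this kind is called a \emph{T-system}.

T-systems on the real line were first described by means of the Fourier transform (Iserles \& Webb 2019, 2020). The main result of Iserles \& Webb (2026, Subsection~3.1) is that they can be generated from $\varphi_0$ alone, by the iteration of Lanczos (1950) with differentiation in place of a matrix. The recurrence \eqref{eq:rec} is built into that iteration, so the point to be proved is orthogonality.

\subsection{Proofs of orthogonality}

We know of three earlier ways to show that Lanczos vectors are orthogonal.
\begin{description}
\item[Direct induction:] One assumes that $\varphi_0,\ldots,\varphi_n$ are orthonormal and computes $\langle\varphi_{n+1},\varphi_j\rangle$ in the three cases $j=n$, $j=n-1$ and $j\le n-2$. This is the proof of Iserles \& Webb (2026).

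\item[Gram--Schmidt:] One orthonormalises the Krylov sequence and expands the derivative of each new function in the resulting basis. The matrix of coefficients is Hessenberg and skew-Hermitian, hence tridiagonal. One then checks that its subdiagonal is positive and identifies the basis, step by step, with the output of the algorithm. This is the shortest earlier proof that we know. See Trefethen \& Bau (1997, Lecture~36) for symmetric matrices, and Koornwinder (2013, Theorem~3.1) or Murugan (2027, Subsection~1.3) for polynomials.

\item[The Gram commutator:] The Gram matrix of the Lanczos vectors commutes with the tridiagonal matrix, up to boundary terms. This identity underlies the rounding-error analysis of Paige (1976), recently simplified by Chen (2026). In exact arithmetic it yields orthogonality one column at a time.
\end{description}
Each of these obtains the orthogonality of a new function from that of its predecessors. We obtain all the orthogonality relations at once, from the fact that polynomials of degrees $0,1,2,\ldots$ form a basis of $\C[z]$. The Gram--Schmidt proof is itself short, so the gain over it lies less in the number of lines than in the steps that disappear: there is no second sequence of functions, no orthogonal expansion, no coefficient to be determined and no identification at the end.

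Two of our ingredients are classical. To \emph{define} an inner product so that the solutions of a three-term recurrence become orthonormal is the algebraic part of Favard's theorem (Chihara 1978, Chapter~I). That a form for which the operator is symmetric is governed by a moment functional, and that each Lanczos step accounts for two more moments, is the basis of moment matching (Liesen \& Strako\v{s} 2013, Chapter~3). Our contribution is to use this count as the proof of orthogonality, whereas it is usually deduced from orthogonality. We know of no earlier source for that, although in so old a subject one may exist. No result from these works is assumed below.

Section~2 contains the definitions. In Section~3 we state and prove the theorem and give an example. Section~4 treats forms that are not positive definite.

\section{On seeds and integration by parts}

Let $\varphi_0$ be a smooth function on an interval and write $\partial=\dd/\dd x$. The \emph{differential Krylov spaces} of $\varphi_0$ and their union are
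\[
  \K_n=\operatorname{Span}\{\varphi_0,\varphi_0',\ldots,\varphi_0^{(n-1)}\},
  \qquad \K=\{p(\partial)\varphi_0 : p\in\C[z]\}.
\]
Sesquilinear forms are linear in their first argument. The next two definitions are those of Iserles \& Webb (2026).

\begin{definition}
  The function $\varphi_0$ is a \emph{seed} if $p(\partial)\varphi_0\neq0$ for every nonzero polynomial $p$.
\end{definition}

\begin{definition}
  A sesquilinear form $\omega$ on $\K$ has the \emph{integration-by-parts (IbP) property} if
  \begin{equation}
    \label{eq:ibp}
    \omega(f',g)=-\omega(f,g'),\qquad f,g\in\K.
  \end{equation}
\end{definition}

The original definition asks only that the real parts in \eqref{eq:ibp} agree. This is equivalent, as we see on replacing $f$ by $\ii f$. A real inner product is included by extending it sesquilinearly to complex-valued functions.

\section{The differential Lanczos theorem}

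\subsection{From two inner products to one}

\begin{algorithm}[ht]
  \begin{algorithmic}[1]
    \Require A seed $\varphi_0$ and an inner product $\langle\cdot,\cdot\rangle$ on $\K$ with the IbP property, such that $\|\varphi_0\|=1$.
    \State $b_{-1}\varphi_{-1}=0$
    \For{$n=0,1,2,\ldots$}
      \State $c_n=-\ii\langle\varphi_n',\varphi_n\rangle$
      \State $\psi_{n+1}=\varphi_n'+b_{n-1}\varphi_{n-1}-\ii c_n\varphi_n$
      \State $b_n=\|\psi_{n+1}\|$
      \State $\varphi_{n+1}=\psi_{n+1}/b_n$
    \EndFor
  \end{algorithmic}
  \caption{The differential Lanczos algorithm of Iserles \& Webb}
  \label{alg:lanczos}
\end{algorithm}

We have corrected two misprints in the March 2026 version of Iserles \& Webb (2026). Line~3 appears there with the opposite sign, although the proof uses $\langle\varphi_n',\varphi_n\rangle=\ii c_n$, as here (see also Subsection~3.2). In addition, the space spanned by $\varphi_0,\ldots,\varphi_n$ is written there as $\K_n$ instead of $\K_{n+1}$.

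\begin{theorem}[Iserles \& Webb 2026]
  \label{thm:main}
  Algorithm~\ref{alg:lanczos} never breaks down. For every $n\in\Z_+$ we have $b_n>0$, $c_n\in\R$ and
  \begin{enumerate}
    \item[(i)] $\{\varphi_0,\ldots,\varphi_n\}$ is an orthonormal basis of $\K_{n+1}$;
    \item[(ii)] $\varphi_n'=-b_{n-1}\varphi_{n-1}+\ii c_n\varphi_n+b_n\varphi_{n+1}$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Regarded as a polynomial in $\partial$ applied to $\varphi_0$, each new function in line~4 has degree exactly one more than the last. As $\varphi_0$ is a seed, $\psi_{n+1}\neq0$, so $b_n>0$ and
  \[
    \varphi_n=p_n(\partial)\varphi_0,\qquad \deg p_n=n.
  \]
  Hence $\varphi_0,\ldots,\varphi_n$ is a basis of $\K_{n+1}$. Lines 4 and~6 give (ii), and $c_n$ is real by \eqref{eq:ibp} with $f=g=\varphi_n$. Only orthogonality is left.

  Define a second inner product on $\K$ by $(\varphi_m,\varphi_n)=\delta_{m,n}$. It has the IbP property, because the matrix of the recurrence (ii) is skew-Hermitian. Therefore so does the difference $\omega=\langle\cdot,\cdot\rangle-(\cdot,\cdot)$, and by lines 6 and~3
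  \begin{equation}
    \label{eq:diag}
    \omega(\varphi_n,\varphi_n)=1-1=0,\qquad
    \omega(\varphi_n',\varphi_n)=\ii c_n-\ii c_n=0.
  \end{equation}

  For $q(z)=\sum_k q_kz^k$ let $q^*(z)=\sum_k\overline{q_k}\,(-z)^k$. Moving all derivatives into the first argument by \eqref{eq:ibp}, we obtain
  \begin{equation}
    \label{eq:L}
    \omega\bigl(p(\partial)\varphi_0,q(\partial)\varphi_0\bigr)=L(pq^*),
    \qquad\text{where}\quad L(r)=\omega\bigl(r(\partial)\varphi_0,\varphi_0\bigr).
  \end{equation}
  Thus \eqref{eq:diag} says that the linear functional $L$ vanishes on $p_np_n^*$ and $zp_np_n^*$ for all $n\in\Z_+$. These polynomials have degrees $2n$ and $2n+1$, so they span $\C[z]$. Hence $L=0$ and $\omega=0$, that is, $\langle\varphi_m,\varphi_n\rangle=\delta_{m,n}$.
\end{proof}

The proof explains why two scalars per step are enough. A form with the IbP property has one free parameter for each polynomial degree, and at step $n$ line~3 settles degree $2n+1$ while lines 5--6 settle degree $2n+2$.

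The converse is immediate. Let $\Phi$ be orthonormal and obey \eqref{eq:rec}. Then $\varphi_0^{(n)}$ equals $b_0\cdots b_{n-1}\varphi_n$ plus a combination of $\varphi_0,\ldots,\varphi_{n-1}$, so $\varphi_0$ is a seed and $\Phi$ spans $\K$. The IbP property holds because $\mathcal D$ is skew-Hermitian. Moreover $\langle\varphi_n',\varphi_n\rangle=\ii c_n$ and $\|b_n\varphi_{n+1}\|=b_n$, so Algorithm~\ref{alg:lanczos} returns $\Phi$. The algorithm therefore produces every T-system. As in the original theorem, $\Phi$ is complete in the closure of $\K$, which need not be the whole ambient space.

\subsection{Example: Malmquist--Takenaka functions}

We revisit Example~2 of Iserles \& Webb (2026), namely
\[
  \varphi_n(x)=\sqrt{\frac2\pi}\,\ii^n\frac{(1+2\ii x)^n}{(1-2\ii x)^{n+1}},
  \qquad n\in\Z_+,
\]
in $\mathrm L_2(\R)$. The derivatives of $\varphi_0$ have poles of distinct orders at $-\ii/2$ and decay at infinity, so $\varphi_0$ is a seed and the IbP property holds. Logarithmic differentiation gives
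\[
  \frac{\varphi_n'}{\varphi_n}=\frac{2\ii n}{1+2\ii x}+\frac{2\ii(n+1)}{1-2\ii x}
  =-n\frac{\varphi_{n-1}}{\varphi_n}+\ii(2n+1)+(n+1)\frac{\varphi_{n+1}}{\varphi_n},
\]
which is \eqref{eq:rec} with $b_n=n+1$ and $c_n=2n+1$. Since $|\varphi_n|^2=2/[\pi(1+4x^2)]$, we have
\[
  \|\varphi_n\|=1,\qquad
  \langle\varphi_n',\varphi_n\rangle
  =\frac{4\ii}{\pi}\int_{-\infty}^\infty\frac{2n+1+2\ii x}{(1+4x^2)^2}\,\dd x=\ii(2n+1).
\]
These are the two conditions \eqref{eq:diag}, and orthogonality follows with no further integration.

The example also shows that the sign in line~3 is forced. The opposite sign would give $c_0=-1$ and $\langle\psi_1,\varphi_0\rangle=2\ii\neq0$.

\section{Indefinite sesquilinear forms}

Iserles \& Webb (2026) suggest that positivity of the inner product can be dropped, provided that the algorithm does not break down. This is so once signs are inserted, as in the indefinite Lanczos method for matrices (Parlett \& Chen 1990). We record the statement because it needs no new argument.

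Let $\varphi_0$ be a seed and let $[\cdot,\cdot]$ be a Hermitian form on $\K$ with the IbP property, such that $[\varphi_0,\varphi_0]=\sigma_0\in\{\pm1\}$. Replace lines 3--5 by
\begin{align*}
  c_n&=-\ii\sigma_n[\varphi_n',\varphi_n],\\
  \psi_{n+1}&=\varphi_n'+\sigma_{n-1}\sigma_nb_{n-1}\varphi_{n-1}-\ii c_n\varphi_n,\\
  \sigma_{n+1}b_n^2&=[\psi_{n+1},\psi_{n+1}],\qquad b_n\geq0,\quad\sigma_{n+1}\in\{\pm1\}.
\end{align*}

\begin{proposition}
  If no $b_n$ vanishes, then $[\varphi_m,\varphi_n]=\sigma_n\delta_{m,n}$ for all $m,n\in\Z_+$.
\end{proposition}

\begin{proof}
  As before, $\varphi_n=p_n(\partial)\varphi_0$ with $\deg p_n=n$, and $c_n$ is real. Define a Hermitian form by $(\varphi_m,\varphi_n)=\sigma_n\delta_{m,n}$. The only entries of the matrix $(\varphi_n',\varphi_m)$ that can be nonzero are
  \[
    (\varphi_n',\varphi_n)=\ii\sigma_nc_n,\qquad
    (\varphi_n',\varphi_{n+1})=\sigma_{n+1}b_n=-(\varphi_{n+1}',\varphi_n),
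  \]
  so this form has the IbP property. The difference $\omega=[\cdot,\cdot]-(\cdot,\cdot)$ obeys $\omega(\varphi_n,\varphi_n)=\omega(\varphi_n',\varphi_n)=0$, and the last paragraph of the proof of Theorem~\ref{thm:main} gives $\omega=0$.
\end{proof}

\section{Conclusion}

A form with the IbP property is determined by its values on the pairs $(\varphi_n,\varphi_n)$ and $(\varphi_n',\varphi_n)$, because these pairs meet every polynomial degree exactly once. The differential Lanczos algorithm gives them the values that they would have if $\Phi$ were orthonormal, and so $\Phi$ is orthonormal.

We have used nothing about differentiation beyond linearity and \eqref{eq:ibp}. The proof therefore applies to any skew-Hermitian operator, or, after multiplication by $\ii$, any Hermitian one, whose Krylov vectors are linearly independent. It does rely on the IbP property, through \eqref{eq:L}, and it does not extend to the differential Arnoldi algorithm, which Iserles \& Webb use for forms without that property.

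\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Chen, T. (2026), `A simple stability analysis of the Lanczos algorithm in finite precision arithmetic', arXiv:2608.21268.
\item Chihara, T.~S. (1978), \emph{An Introduction to Orthogonal Polynomials}, Gordon and Breach, New York.
\item Iserles, A. \& Webb, M. (2019), `Orthogonal systems with a skew-symmetric differentiation matrix', \emph{Found.\ Comput.\ Math.} \textbf{19}, 1191--1221.
\item Iserles, A. \& Webb, M. (2020), `A differential analogue of Favard's theorem', arXiv:2012.07400.
\item Iserles, A. \& Webb, M. (2026), `T-systems: a theory of orthonormal functions with a tridiagonal differentiation matrix', arXiv:2603.11628.
\item Koornwinder, T.~H. (2013), `Orthogonal polynomials, a short introduction', arXiv:1303.2825.
\item Lanczos, C. (1950), `An iteration method for the solution of the eigenvalue problem of linear differential and integral operators', \emph{J.\ Res.\ Nat.\ Bur.\ Standards} \textbf{45}, 255--282.
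\item Liesen, J. \& Strako\v{s}, Z. (2013), \emph{Krylov Subspace Methods: Principles and Analysis}, Oxford University Press, Oxford.
\item Murugan, J. (2027), `Lectures on orthogonal polynomials for quantum complexity', arXiv:2612.44392.
\item Paige, C.~C. (1976), `Error analysis of the Lanczos algorithm for tridiagonalizing a symmetric matrix', \emph{J.\ Inst.\ Math.\ Appl.} \textbf{18}, 341--349.
\item Parlett, B.~N. \& Chen, H.~C. (1990), `Use of indefinite pencils for computing damped natural modes', \emph{Linear Algebra Appl.} \textbf{140}, 53--88.
\item Trefethen, L.~N. \& Bau, D. (1997), \emph{Numerical Linear Algebra}, SIAM, Philadelphia.
\end{list}

\end{document}
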